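# The Worst-Case Description Length of a Sequence under Compressing Sequential Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lam, Mörchen, Fradkin and Calders score a dictionary of sequential patterns by the length of an encoding in which pattern instances may interleave. We ask how large the optimal score can be for one sequence of $n$ events over $\sigma$ letters. We use their unit-cost model, omit the constant cost of timestamps, allow all patterns and impose no window. If $\sigma=o(\log^2 n)$, every sequence has optimal score $(2+o(1))\sqrt n$. The exponent 2 is best possible: for fixed $\gamma>0$ and $(\log n)^{2+\gamma}\le\sigma\le n^{1-\gamma}$, the worst case is $\Theta\big(\sqrt{n\sigma/\log\sigma}\,/\log n\big)$. Uniform noise over at most $n^{1/5}$ letters still scores $(2+o(1))\sqrt n$ with high probability. The proofs also give the optimal exponent for the alphabet size in the theorem of Axenovich, Person and Puzynina on $k$ identical disjoint subsequences, when $k/\sigma\to\infty$ and $k\sigma\le n^{1-\gamma}$.

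## 1 Introduction

Pattern mining by compression prefers the patterns that give the shortest description of the data. Lam et al. [1] proposed such a method for sequences. Their encoding replaces a subsequence by a pointer to a dictionary and keeps the timestamps of the replaced events, so instances may have gaps and may interleave. Timestamps cost the same under every dictionary and are dropped from the score. They show that optimizing the score is NP-hard and give two heuristics.

We ask what the optimum is. For parsing into contiguous phrases the answer is classical: about $n/\log_\sigma n$ phrases suffice, and random sequences are nearly the worst [2]. Table 1 shows that interleaving behaves very differently. Noise is asymptotically as compressible as a constant sequence. Over small alphabets, so is every other sequence.

**Table 1:** Optimal score for length $n$, with $\gamma>0$ fixed

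| Alphabet size | Uniformly random sequence | Worst sequence |
|---|---|---|
| $\sigma=o(\log^2 n)$ | $(2+o(1))\sqrt n$ | $(2+o(1))\sqrt n$ |
| $(\log n)^{2+\gamma}\le\sigma\le n^{1/5}$ | $(2+o(1))\sqrt n$ | $\Theta\big(\sqrt{n\sigma/\log\sigma}\,/\log n\big)$ |

All results concern a single sequence, with no restriction on patterns or windows. The contributions are as follows:

1. We show that for $\sigma=o(\log^2 n)$ the optimal score is asymptotically independent of the data.
2. We construct sequences for which this fails once $\sigma$ is much larger than $\log^2 n\log\log n$.
3. We determine the worst case up to a constant factor for $(\log n)^{2+\gamma}\le\sigma\le n^{1-\gamma}$.
4. We show that $k$ identical disjoint subsequences cover almost all of any sequence over $o(\log^2 n)$ letters, provided $k/\sigma\to\infty$ and $k\sigma\le n^{1-\gamma}$. The bound of [3] reaches $(\log n)^{1/3-o(1)}$ letters. Our exponent 2 cannot be raised.

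## 2 Preliminaries

**2.1 Sequences and Instances.** Sequences are over an alphabet of $\sigma\ge2$ letters. We write $|U|$ for the length of $U$ and $|U|_c$ for the number of occurrences of the letter $c$. A *factor* is a contiguous subsequence. An *instance* of a pattern $P$ is a set of positions that spells $P$ from left to right. Instances are *disjoint* if they share no position. Logarithms are to base 2.

**Definition 1. (Coverage)** *Let $t_k(S)$ be the largest number of events of $S$ covered by $k$ disjoint instances of one pattern. Let $t_k(n,\sigma)$ be its minimum over sequences of length $n$.*

**2.2 Dictionary Encoding.** In [1], a dictionary entry $P$ costs $|P|+1$ memory cells, a pointer to it costs $|P|+1$, and an event left outside all pointers costs 2. Exactly $n$ of these cells hold timestamps. Removing them leaves the following score.

**Definition 2. (Description Length)** *An encoding of $S$ consists of patterns $P_1,\dots,P_g$ and $k_i$ instances of each $P_i$, all pairwise disjoint. If $u$ events are uncovered, its length is*
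$$\sum_{i=1}^g\big(|P_i|+1+k_i\big)+u .$$
*We write $L(S)$ for the minimum length of an encoding.*

For example, $aabbcabccabc$ splits into four instances of $abc$, which gives an encoding of length 8. If $S$ is split into subsequences, their encodings combine into an encoding of $S$. We use this repeatedly.

**Lemma 1.** *Every sequence of length $n$ satisfies $L(S)\le5\sqrt{\sigma n}$. If $n\ge4$, then $L(S)\ge2\sqrt n$.*

*Proof.* Encode a letter $c$ with $x\ge1$ occurrences by the pattern $c^r$, where $r=\lfloor\sqrt x\rfloor$. This uses at most $r+2$ pointers and leaves at most $r-1$ events, so it costs at most $3r+2\le5\sqrt x$. Sum over the letters and apply Cauchy–Schwarz.

A pattern whose instances cover $x$ events costs at least $2\sqrt x$. Hence an encoding costs at least $2\sqrt{n-u}+u$. This is concave in $u$ and is at least $2\sqrt n$ at both $u=0$ and $u=n$. ∎

## 3 Problem Definition and Main Results

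**Definition 3. (Worst-Case Description Length Problem)** *Determine $L(n,\sigma)$, the maximum of $L(S)$ over sequences of length $n$ over $\sigma$ letters.*

Below, $n\to\infty$ and $\gamma\in(0,1)$ is fixed. Constants in Theorems 2 and 4 may depend on $\gamma$.

**Theorem 1.** *If $\sigma=o(\log^2 n)$, then $L(S)=(2+o(1))\sqrt n$, uniformly over all sequences $S$ of length $n$.*

**Theorem 2.** *If $\sigma\le n^{1-\gamma}$, then*
$$\Omega\left(\sqrt n+\frac{\sqrt{n\sigma}}{\log n\,\sqrt{\log\sigma}}\right)\le L(n,\sigma)\le O\left(\sqrt n+\frac{\sqrt{n\sigma}}{\log n\,\sqrt{\log(2+\sigma/\log^2 n)}}\right).$$
*The bounds have the same order when $\sigma\ge(\log n)^{2+\gamma}$. Moreover, $L(n,\sigma)/\sqrt n\to\infty$ when $\sigma/(\log^2 n\log\log n)\to\infty$.*

**Theorem 3.** *If $\sigma\le n^{1/5}$ and $S$ is uniformly random, then $L(S)=(2+o(1))\sqrt n$ with probability $1-o(1)$.*

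**Theorem 4.** *Suppose that $k/\sigma\to\infty$ and $k\sigma\le n^{1-\gamma}$.*

*(a) If $\sigma=o(\log^2 n)$, then $t_k(n,\sigma)=(1-o(1))n$.*

*(b) If $\sigma/(\log^2 n\log\log n)\to\infty$, then $t_k(n,\sigma)=o(n)$.*

*(c) If $\sigma\ge(\log n)^{2+\gamma}$, then $t_k(n,\sigma)=\Theta(n\log^2 n\log\sigma/\sigma)$.*

The lower bound in Theorem 2 also holds with a window or a candidate set, since these only remove encodings.

The intuition for the threshold is as follows. A sequence has about $\log n$ scales. A letter can be absent from a $1/\log n$ fraction of the sequence at every scale and still be common. When $\sigma$ letters are read in random order, their absences cause a delay about $\sqrt\sigma$ times that of one letter. The delay becomes significant when $\sqrt\sigma\approx\log n$.

## 4 Lower Bound Analysis

This section constructs sequences in which no pattern with many instances covers much.

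Fix $J\ge1$ and put
$$N=2^J,\qquad q=8J,\qquad T=q\lceil\log\sigma\rceil .$$
Consider $N$ consecutive *slots* and the binary tree of dyadic intervals of slots. For each letter $c$ and each non-root interval $I$, independently, *delete* $c$ at $I$ with probability $1/(2J)$. A letter is *alive* in $I$ if it is deleted neither at $I$ nor at an ancestor of $I$. In each slot write every letter alive in it once, in increasing order. Let $S$ be the concatenation of the slots.

For a set $Q$ of letters, let $\mathcal T(Q)$ be the set of intervals in which all letters of $Q$ are alive.

**Lemma 2.** *With positive probability, $|S|\ge\sigma N/4$ and $|\mathcal T(Q)|<T$ for every set $Q$ of $q$ letters.*

*Proof.* A letter is alive in a given slot with probability $(1-1/(2J))^J\ge1/2$. Since $|S|\le\sigma N$, we get $|S|\ge\sigma N/4$ with probability at least $1/3$.

The set $\mathcal T(Q)$ is closed under taking ancestors. If it has at least $T$ elements, it contains a $T$-node subtree that includes the root. There are at most $4^T$ such subtrees. Each lies in $\mathcal T(Q)$ with probability $(1-1/(2J))^{q(T-1)}\le e^{-4(T-1)}$. There are at most $\sigma^q\le e^T$ sets $Q$. So the second property fails with probability at most $e^T4^Te^{-4(T-1)}\le e^{4-T}<1/3$. ∎

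**Lemma 3.** *If $S$ has the properties in Lemma 2 and $k\ge12T$, then $t_k(S)\le98\,qTN$.*

*Proof.* Fix $k$ disjoint instances of a pattern $P$. Repeatedly cut from $P$ the shortest prefix that contains $q$ distinct letters, and call it a *phase*. Pairing consecutive phases gives $P=V_1\cdots V_aR$, where each $V_b$ consists of two phases and $R$ has fewer than $2q$ distinct letters. Every letter occurs at most $N$ times in $S$, so $k|R|\le2qN$.

Fix $V=V_b$, and let $Q,Q'$ be the letter sets of its two phases. For instance $t$, let $w_t$ be the difference between the indices of the last and first slots in which it reads $V$. Let $2^i$ be the least power of two, with $i\ge0$, such that $2^i\ge w_t$.

The instance reads $V$ within at most two adjacent dyadic intervals of length $2^i$. It therefore reads one whole phase within one of them. Call that interval $I_t$. Then $I_t\in\mathcal T(Q)\cup\mathcal T(Q')$, a set of fewer than $2T$ intervals. If $|I_t|\ge2$, then $w_t\ge|I_t|/2$.

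Let $k_I$ be the number of instances with $I_t=I$. They all read $V$ inside $I$ and its two neighbours. These $3|I|$ slots contain at most $6q|I|$ events with letters in $Q\cup Q'$. By disjointness,
$$k_I|V|\le6q|I| .$$
Since $|V|\ge2q$, we have $k_I\le3$ when $|I|=1$. So at least $k-6T\ge k/2$ instances have $|I_t|\ge2$. By Cauchy–Schwarz,
$$\sum_t w_t\ \ge\ \sum_{|I|\ge2}\frac{k_I|I|}2\ \ge\ \frac{|V|}{12q}\sum_{|I|\ge2}k_I^2\ \ge\ \frac{k^2|V|}{96\,qT}.$$

For each instance, the values $w_t$ for $V_1,\dots,V_a$ add up to at most $N$. Summing over $b$ gives $k\sum_b|V_b|\le96\,qTN$. Adding $k|R|$ proves the lemma. ∎

Given $n\ge\sigma$, take $J=\lceil\log(4n/\sigma)\rceil$ and keep the first $n$ events of $S$. Then $N<8n/\sigma$, and the resulting sequence satisfies
$$t_k(S)\le\beta n\quad\text{for all }k\ge12T,\tag{1}$$
where
$$\beta=\frac{784\,qT}{\sigma}=O\Big(\frac{\log^2 n\log\sigma}{\sigma}\Big),\qquad T=O(\log n\log\sigma).$$

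## 5 Algorithms

This section builds a dictionary for an arbitrary sequence.

**Proposition 1.** *For every $\alpha\in(0,1)$ there is $K\ge2$ with the following property. Let $J,h,k$ be integers with*
$$J\ge K,\qquad 1\le h\le J,\qquad k\ge K\sigma,\qquad n\ge K2^Jk\sigma .$$
*Then in every sequence of length $n$, all but $\alpha n$ events can be covered by $k$ instances of each of $g$ patterns, all pairwise disjoint, where*
$$g\le2^{Kh}+\frac{K\sigma}{hJ^2}.$$
*If $\sigma\le J^2/K$, one pattern suffices.*

Fix a small $\varepsilon\le1/1000$, and take $K$ sufficiently large in terms of $\varepsilon$. In this section $O(\cdot)$ hides only absolute constants. We will leave $O(\varepsilon n)$ events uncovered. Put
$$A=\frac{1100}{\varepsilon^3},\qquad \delta=\frac{\varepsilon^3}{A^2},\qquad \lambda=\delta hJ^2,\qquad Z=\frac{hJ}{A},\qquad D=\lceil\log(\sigma/\varepsilon)\rceil .$$

**5.1 Patterns Made of Runs.** We first give a criterion for a sequence to contain many instances of a pattern with one run per letter.

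**Lemma 4.** *Let $c_1,\dots,c_s$ be distinct letters and $r_1,\dots,r_s$ positive integers. Suppose that every factorization $B=U_1\cdots U_s$ into possibly empty factors satisfies*
$$\sum_{j=1}^s\frac{|U_j|_{c_j}}{r_j}\ge k+s-1 .$$
*Then $B$ contains $k$ disjoint instances of $c_1^{r_1}\cdots c_s^{r_s}$.*

*Proof.* Append infinitely many copies of $c_1\cdots c_s$ to $B$. Put $e(0,j)=e(t,0)=0$. Let $e(t,j)$ be the position of the $r_j$-th occurrence of $c_j$ after position $\max\{e(t-1,j),e(t,j-1)\}$, and give these $r_j$ occurrences to instance $t$. This produces $k$ disjoint instances that end by position $e(k,s)$.

From $(k,s)$, step back repeatedly to a pair attaining the maximum, until $(1,1)$ is reached. The path has $k+s-1$ pairs. Each pair $(t,j)$ on it corresponds to an interval ending at $e(t,j)$ with exactly $r_j$ occurrences of $c_j$. These intervals partition $[1,e(k,s)]$.

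Merging the intervals with equal $j$ gives a factorization of this prefix whose sum is exactly $k+s-1$. If $e(k,s)>|B|$, restricting it to $B$ removes at least the last $c_s$. The sum then falls below $k+s-1$, a contradiction. ∎

**5.2 Choosing the Block Length.** Discard fewer than $2^{J+D}\le\varepsilon n$ events from the end of $S$ so that its length is divisible by $2^{J+D}$. For $0\le j\le J+D$, cut the sequence into $2^j$ equal factors, the *blocks of level $j$*. A *root* is a block of level less than $J$. Since $K$ is large, we have $\lambda\ge1$, $\sigma\le\varepsilon k$, and $|B|\ge k\sigma/\varepsilon^2$ for every root $B$.

The *weight* of $c$ in a block $I$ is $x_c(I)=\sigma|I|_c/|I|$. The weights in a block sum to $\sigma$. In the two halves of $I$, the weights of $c$ are $(1\pm\eta_c(I))\,x_c(I)$ for some $\eta_c(I)\in[0,1]$. We set $\eta_c(I)=0$ if $x_c(I)=0$.

Let $\Phi_j$ be the sum of $|I|\,x_c(I)^{3/4}$ over all letters and all blocks of level $j$. Then $\Phi_j\ge0$, and $\Phi_0\le\sigma n$ by concavity. The binomial series gives
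$$\tfrac12\big((1+\eta)^{3/4}+(1-\eta)^{3/4}\big)\le1-\tfrac3{32}\eta^2 .$$
Summing the differences $\Phi_j-\Phi_{j+1}$, we obtain
$$\sum_{I\text{ of level}<J+D}\ \sum_c|I|\,x_c(I)^{3/4}\,\eta_c(I)^2\le11\,\sigma n.\tag{2}$$

Fix a root $B$ and a letter $c$, and write $x=x_c(B)$. Call $c$ *rare* if $x<\varepsilon$, *heavy* if $x>\lambda$, and *medium* otherwise. For a medium letter, define the real number $\tau=\tau(B,c)$ by
$$2^\tau=Zx^{-1/4}.$$
A block $I\subseteq B$ has *depth* $i$ if $|I|=2^{-i}|B|$.

**Definition 4. (Breaks)** *A block $I\subseteq B$ of depth $i<D$ is unstable for $c$ if $\eta_c(I)>\varepsilon2^{-|i-\tau|/32}$. A break of $c$ is a maximal unstable block. It is coarse if $i\le\tau$ and fine otherwise. The medium letter $c$ is tame in $B$ if, at every depth $i$, it has fewer than*
$$h\,2^{d+|d|/8}$$
*breaks, where $d=i-\tau$. Otherwise it is wild.*

The thresholds for instability sum to at most $100\varepsilon$ over all depths. Hence every block $I\subseteq B$ of depth at most $D$ that is not strictly inside a break satisfies
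$$1-100\varepsilon\le\frac{x_c(I)}{x_c(B)}\le2.\tag{3}$$
In particular, (3) holds for the breaks themselves.

**Lemma 5.** *There is a level $j<J$ at which at most $\varepsilon n$ events have a letter that is wild in their block.*

*Proof.* For every root $B$ and medium letter $c$, give each break $I$ the charge $|B|_c/(h2^{d+|d|/8})$. If $c$ is wild, its breaks receive at least $|B|_c$ in total. It suffices to bound the sum of all charges by $\varepsilon Jn$.

For a break of depth $i$ we have $|B|_c=x2^i|I|/\sigma$ and $2^{i-d}/h=J/(Ax^{1/4})$. So its charge equals
$$\frac J{A\sigma}\,|I|\,x^{3/4}\,2^{-|d|/8}\ \le\ \frac{2J}{A\sigma\varepsilon^2}\,|I|\,x_c(I)^{3/4}\,\eta_c(I)^2\,2^{-|d|/16}.$$
The inequality uses (3) and the instability of $I$.

Now fix $I$ and $c$. The roots in which $I$ is a break of $c$ give $I$ distinct depths. By (3), each of their values $\tau(B,c)$ is within $1/4$ of $\log(Zx_c(I)^{-1/4})$. Thus the factors $2^{-|d|/16}$ sum to at most 50 over these roots. By (2), the total charge is at most $1100Jn/(A\varepsilon^2)=\varepsilon Jn$. ∎

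**5.3 Grouping the Letters.** Fix a block $B$ of the level given by Lemma 5. View it as a real interval of length $|B|$, and cut it into $M=\lceil h/\varepsilon\rceil$ equal parts. For a tame letter $c$, let $E_c$ be the union of the parts that meet a coarse break of $c$.

**Lemma 6.** *The set $E_c$ has length at most $7\varepsilon|B|$. If $h=1$, it is empty.*

*Proof.* At a depth with $d\le0$ there are fewer than $h2^{-7|d|/8}$ breaks. If $h=1$ there are none. In general there are at most $3h$ coarse breaks, and they occur only at depths with $2^{|d|/8}<h^{1/7}$.

The breaks at one such depth occupy at most a fraction $h2^{-\tau}2^{|d|/8}$ of $B$. Sum this geometric series and use $x\le hJ^2$ and $h\le J$. All coarse breaks together occupy a fraction at most
$$13\,h^{1/7}\cdot\frac{Ax^{1/4}}J\le13A\,J^{-3/28}\le\varepsilon .$$
Enlarging each break to whole parts adds a fraction at most $6h/M\le6\varepsilon$. ∎

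Put tame letters with the same set $E_c$ in one *class*. There are at most $2^M$ classes. Within a class, start from singletons and merge two *groups* whenever their total weight is at most $\lambda$. At the end, at most one group per class has weight at most $\lambda/2$. Make each heavy letter a group of its own. The number of groups is then at most
$$2^M+2\sigma/\lambda.\tag{4}$$
If $h=1$ and $\sigma\le\lambda$, there are no heavy letters, there is at most one class, and there is at most one group.

**5.4 Ordering a Group.** The coarse breaks of a group all lie in one small set. We control the fine breaks by ordering the letters at random.

**Lemma 7.** *Every group $G$ of tame letters has an ordering $c_1,\dots,c_s$ such that every factorization $B=U_1\cdots U_s$ satisfies*
$$\sum_{j=1}^s\frac{|U_j|_{c_j}}{|B|_{c_j}}\ge\theta,\qquad\text{where }\theta=1-O(\varepsilon).$$

*Proof.* For each depth $i$, mark the pairs $(c,I)$ in which $c\in G$ and $I$ is a fine break of $c$ of depth $i$. Let $b_i$ be the number of marked pairs. Given an ordering of $G$, a *chain* is a list of marked pairs whose letters strictly increase and whose blocks move strictly from left to right. Let $\Lambda_i$ be the length of the longest chain.

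*Step 1: chains bound the loss.* Fix an ordering and a factorization. Say that $U_j$ *crosses* a block if it meets the block without containing it. Let $m_i$ be the number of depth-$i$ blocks that, for some $j$, are fine breaks of $c_j$ crossed by $U_j$.

Choose one such $j$ for each of these blocks. From left to right the chosen indices weakly increase. Each index appears at most twice, since a factor crosses at most two blocks of a given depth. Hence $m_i\le2\Lambda_i$.

The maximal blocks of depth at most $D$ contained in $U_j$ cover all but $2\cdot2^{-D}|B|$ of its positions. Each of them either satisfies (3) for $c_j$ or lies strictly inside a break of $c_j$. In the second case $U_j$ crosses that break, by maximality.

All coarse breaks lie in the common set $E_c$ of the group. The factors are disjoint, so the positions inside crossed fine breaks of depth $i$ number at most $m_i2^{-i}|B|$ in total. Since $s2^{-D}\le\varepsilon$, we obtain
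$$\sum_j\frac{|U_j|_{c_j}}{|B|_{c_j}}\ge(1-100\varepsilon)\Big(1-2\varepsilon-7\varepsilon-2\sum_i2^{-i}\Lambda_i\Big).\tag{5}$$

*Step 2: a random ordering has short chains.* Order $G$ uniformly at random. Any $\ell$ marked pairs with distinct letters and distinct blocks form a chain with probability $1/\ell!$. Thus
$$\Pr(\Lambda_i\ge\ell)\le\binom{b_i}{\ell}\frac1{\ell!}\le\Big(\frac{e^2b_i}{\ell^2}\Big)^\ell .$$
This is at most $4^{-\ell}$ for $\ell\ge2e\sqrt{b_i}$. It follows that $\mathbb E\Lambda_i\le6\sqrt{b_i}$.

*Step 3: counting marked pairs.* Put $y=2^i/Z$. A letter of weight $x$ has $2^d=yx^{1/4}$, so its breaks at depth $i$ are fine only if $x>y^{-4}$. By tameness it contributes at most
$$h\,y^{9/8}x^{9/32}=h\,y^{9/8}\,x\cdot x^{-23/32}$$
marked pairs. The weights in $G$ are at least $\varepsilon$ and sum to at most $\lambda$. Therefore
$$b_i\le h\lambda\min\{y^4,\ y^{9/8}/\varepsilon\},$$
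and
$$2^{-i}\sqrt{b_i}\le\frac{\sqrt{h\lambda}}Z\min\{y,\ \varepsilon^{-1/2}y^{-7/16}\}.$$
We have $\sqrt{h\lambda}/Z=A\sqrt\delta=\varepsilon^{3/2}$, and $y$ doubles with each depth. Summing the two geometric series gives $\sum_i2^{-i}\sqrt{b_i}=O(\varepsilon)$.

By Step 2, some ordering has $\sum_i2^{-i}\Lambda_i=O(\varepsilon)$. For this ordering, (5) proves the lemma. ∎

**5.5 Building the Dictionary.** Algorithm 1 combines these steps.

**Algorithm 1** BlockCover$(S,k,J,h)$

```
1: Choose a level as in Lemma 5; let all patterns P_a be empty
2: for each block B of this level, from left to right do
3:     Form the groups G_1, G_2, ... of Section 5.3
4:     for each group G_a do
5:         if G_a is one heavy letter c then
6:             Append floor(|B|_c / k) copies of c to P_a
7:         else
8:             Order G_a as in Lemma 7
9:             for each c in this order do
10:                Append floor(θ|B|_c / (k+σ)) copies of c to P_a
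11: return the non-empty patterns P_a
```

*Proof of Proposition 1.* Take $\varepsilon$ small enough that $\theta\ge1/2$. Every letter that is not rare in $B$ has $|B|_c\ge k/\varepsilon$, so all run lengths are positive.

For a tame group, Lemma 7 shows that the sum in Lemma 4 is at least $k+\sigma$. Thus $B$ contains $k$ disjoint instances of the piece appended to $P_a$. The same is clear for a heavy letter. Since $\sigma\le\varepsilon k$ and $k\le\varepsilon|B|_c$, these instances cover a fraction $1-O(\varepsilon)$ of the events of the group in $B$.

Different groups use different letters, so their instances are disjoint. Joining the $t$-th instances over all blocks gives $k$ disjoint instances of each $P_a$.

The discarded suffix, the rare letters and the wild letters each account for at most $\varepsilon n$ events. So $O(\varepsilon n)$ events are uncovered in total, which is at most $\alpha n$ for small $\varepsilon$. The bound on $g$ follows from (4). If $\sigma\le J^2/K$, take $h=1$. Then $\sigma\le\lambda$, and there is one pattern. ∎

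## 6 Proofs of the Main Results

**6.1 Small Alphabets (Theorem 1).** Fix $\alpha\in(0,1)$. While the uncovered subsequence has length $m\ge n^{3/4}$, apply Proposition 1 to it with $k=\lceil\sqrt m\rceil$ and $J=\lfloor(\log m)/4\rfloor$. For large $n$ the hypotheses hold and one pattern suffices.

Each round costs at most $m/k+1+k\le2\sqrt m+2$ and leaves at most $\alpha m$ events. Encode the final remainder by Lemma 1. The total is at most
$$\frac{2\sqrt n}{1-\sqrt\alpha}+O(\log n)+5\sqrt{\sigma n^{3/4}} .$$
Let $n\to\infty$ and then $\alpha\to0$. Lemma 1 gives the matching lower bound. ∎

**6.2 The Worst Case (Theorem 2).** For the lower bound, use the sequence in (1). Consider a pattern whose instances cover $x$ events.

- If it has at least $12T$ instances, then $x\le\beta n$, and it costs at least $2\sqrt x\ge2x/\sqrt{\beta n}$.
- Otherwise its dictionary entry alone costs at least $x/(12T)$.

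An uncovered event costs 1. For large $n$ we have $\sqrt{\beta n}\ge n^{\gamma/2}\ge24T$. So every event costs at least $2/\sqrt{\beta n}$, and $L(S)\ge2\sqrt{n/\beta}$. Together with Lemma 1 this proves the lower bound.

For the upper bound, first suppose $\sigma\le n^{1/10}$. Put $\rho=\sigma/\log^2 n$, take $\alpha=1/2$, and set
$$J=\Big\lfloor\frac{\log n}{20}\Big\rfloor,\qquad h=\max\Big\{1,\Big\lfloor\frac{\log(2+\rho)}{2K}\Big\rfloor\Big\}.$$
Then $h\le J$ and $2^{Kh}\le\max\{2^K,\sqrt{2+\rho}\}$. The number of patterns in Proposition 1 is therefore bounded by an integer
$$g_0=O\big(1+\rho/\log(2+\rho)\big).$$

While $m\ge n^{4/5}$ events remain, apply the proposition with $k=\lceil\sqrt{m/g_0}\rceil$. Its hypotheses hold for large $n$, because $g_0=O(n^{1/10})$. A round costs at most $m/k+g_0(k+1)=O(\sqrt{mg_0})$ and at least halves $m$. The remainder costs at most $5\sqrt{\sigma n^{4/5}}=O(\sqrt n)$. The total is $O(\sqrt{ng_0})$, as required.

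Now suppose $n^{1/10}<\sigma\le n^{1-\gamma}$. Put $\sigma'=\lfloor n^{\gamma/20}\rfloor$, and split the alphabet into at most $2\sigma/\sigma'$ sets of at most $\sigma'$ letters. This splits $S$ into subsequences of lengths $n_a$.

If $n_a\ge(\sigma')^{10}$, the first case encodes that subsequence at cost $O\big(\sqrt{n_a\sigma'/\log^3 n}\big)$. By Cauchy–Schwarz these costs sum to $O\big(\sqrt{n\sigma/\log^3 n}\big)$. The other subsequences have at most $2\sigma n^{\gamma/2}/\sigma'\le2\sqrt{n\sigma}/\sigma'$ events in total, and we leave them uncovered. This proves the upper bound.

Finally, $\sigma\ge(\log n)^{2+\gamma}$ implies $\rho\ge\sigma^{\gamma/(2+\gamma)}$, so the two bounds then have the same order. The last assertion of the theorem follows from the lower bound. ∎

**6.3 Random Sequences (Theorem 3).** Name the letters $1,\dots,\sigma$. For fixed cut positions in $S=U_1\cdots U_\sigma$, the sum $\sum_j|U_j|_j$ is binomial with parameters $n$ and $1/\sigma$. By Chernoff's bound, it is below $(1-n^{-1/4})n/\sigma$ with probability at most $\exp(-\sqrt n/(2\sigma))$. There are at most $(n+1)^\sigma$ factorizations. Since $\sigma\le n^{1/5}$, with probability $1-o(1)$ none has such a small sum.

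Put
$$k=\lceil\sqrt n\rceil,\qquad r=\Big\lfloor\frac{(1-n^{-1/4})\,n}{\sigma(k+\sigma)}\Big\rfloor .$$
Lemma 4 gives $k$ disjoint instances of $1^r2^r\cdots\sigma^r$. They cost at most $2\sqrt n+2$ and leave $O(n^{3/4})$ events. By Lemma 1 these events cost $O(\sqrt{\sigma n^{3/4}})=o(\sqrt n)$, and $L(S)\ge2\sqrt n$. ∎

**6.4 Coverage by One Pattern (Theorem 4).** Take $J=\lfloor(\gamma/2)\log n\rfloor$. For every fixed $\alpha$, the hypotheses of Proposition 1 on $J$, $k$ and $n$ hold when $n$ is large. Its last assertion gives (a).

In cases (b) and (c) we have $k\ge\sigma\ge12T$ for large $n$. Then (1) gives (b) and the upper bound in (c).

For the lower bound in (c), take $\alpha=1/2$ and $h=\lfloor\gamma\log\sigma/(4K)\rfloor$. For large $n$ we have $1\le h\le J$ and $2^{Kh}\le\sigma^{\gamma/4}=O(\sigma/(hJ^2))$. So $O(\sigma/(hJ^2))$ patterns cover half of the sequence, and one of them covers $\Omega(nhJ^2/\sigma)$ events. ∎

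## 7 Related Work

Earlier work falls into three categories: encodings for pattern mining, identical disjoint subsequences, and the probabilistic tools used above.

The encoding of [1] adapts Krimp [4] to sequences, and its hardness proof rests on textual substitution [5]. The journal version [6] and the encoding of Tatti and Vreeken [7] measure length in bits and charge for gaps. Our theorems do not apply to those scores.

The closest results concern identical disjoint subsequences, known as twins and $k$-tuplets. Axenovich, Person and Puzynina [3, Theorem 2 and Section 6.2] prove for $\sigma\le k$ that
$$t_k(n,\sigma)\ge\Big(1-C\sigma\Big(\frac{(\log\log n)^2}{\log n}\Big)^{1/3}\Big)n .$$
Their proof finds regular factors by a density increment and concatenates the subsequences found in them. Section 5 follows that plan. It adds a concave potential, tolerates irregularities at all depths, and groups and orders the letters. Their theorem allows $k=\sigma$, whereas Theorem 4 needs $k/\sigma\to\infty$. Bukh and Zhou [8] show that $t_2(n,\sigma)=\Omega(n\sigma^{-2/3})$ for long sequences. Dudek, Grytczuk and Ruciński [9] study tuplets in random sequences, including the case of more copies than letters, which is the setting of Theorem 3.

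Several tools are standard. Lemma 4 is the last-passage recursion for queues in series [10], and a related recursion counts role-disjoint subsequences in [11]. The instances it produces are the left-most ones, as in Algorithm 2 of [1]. Step 2 of Lemma 7 is the usual first-moment bound for increasing subsequences, as in [12]. Each letter in Section 4 occupies a set obtained by Mandelbrot's fractal percolation [13]. Cutting a pattern into phases with $q$ distinct letters is borrowed from the analysis of paging.

## 8 Conclusions and Future Work

For one sequence with unrestricted patterns and no window, the optimal score of [1] is $(2+o(1))\sqrt n$ whenever $\sigma=o(\log^2 n)$. In this regime its leading term cannot distinguish structure from noise. For $(\log n)^{2+\gamma}\le\sigma\le n^{1-\gamma}$, the worst case has order $\sqrt{n\sigma/\log\sigma}/\log n$, and it is attained by sequences in which letters disappear at every scale. These results are asymptotic and the constants are large, so they make no prediction about the datasets in [1].

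One gap remains. We locate the threshold only between $\log^2 n$ and $\log^2 n\log\log n$, and near it the bounds of Theorem 2 differ by a factor of up to $O(\sqrt{\log\log n})$. Closing the gap from above would require joining the classes of Section 5.3 into one pattern. The worst case under a window constraint is also left open.
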